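\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{On the maximum of processes with controlled conditional increments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an integrable, right continuous, $\mathbb{R}^{d}$-valued process
$X_{t}$, $t\in[0,T]$, which is adapted to a filtration $\{\F_{t}\}$ and obeys
\begin{equation}\label{cond}
\E\left(\left|\E(X_{t}|\F_{s})-X_{s}\right|^{p}\right)\le A|t-s|^{ph},
\qquad 0\le s<t\le T,
\end{equation}
with $p>1$, $0<h\le1$ and $ph>1$. X.~Liu \cite{Liu} proved that Doob's $L^{q}$
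inequality, $1<q\le p$, remains true for such a process up to an additive
error. We give a short proof of this theorem, with a smaller constant (see
Theorem \ref{main}). The proof is one induction, in which time points are
deleted one by one as in L.~C.~Young's estimate for Stieltjes sums. It needs no
chaining, no stopping times and no martingale inequality. When $A>0$ and the
marginal tails are bounded by $C\exp(-D\lambda^{\alpha})$, the same induction
gives Liu's estimate of
\[
\Prob\Big(\sup_{t\in[0,T]}|X_{t}|\ge2\lambda\Big)
\]
for large $\lambda$. For $d=1$ it also bounds the mean number of up-crossings.
\end{abstract}

\section{The Doob type inequality}

Throughout, $X$ satisfies the assumptions in the first sentence of the
abstract, $0\le s_{0}<t_{0}\le T$, and $X^{\ast}=\sup_{u\in[s_{0},t_{0}]}|X_{u}|$.
We write $\|\cdot\|_{r}$ for the $L^{r}$ norm, $r'=r/(r-1)$, and
\[
\gamma=h+\frac{1}{p'},\qquad
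c=\zeta(\gamma)A^{1/p}=A^{1/p}\sum_{k=1}^{\infty}k^{-\gamma}.
\]
The assumption $ph>1$ says exactly that $\gamma>1$.

\begin{lem}\label{delete}
Let $s_{0}\le u_{0}<\dots<u_{n}=t_{0}$. For each $i$, let $w_{i}\ge0$ be
$\F_{u_{i}}$-measurable, and suppose that $W=w_{0}+\dots+w_{n}\in L^{p'}$. Then
\[
\sum_{i=0}^{n}\E\left(w_{i}|X_{u_{i}}|\right)
\le\E\left(W|X_{t_{0}}|\right)
+A^{1/p}|t_{0}-s_{0}|^{h}\,\|W\|_{p'}\sum_{k=1}^{n}k^{-\gamma}.
\]
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=0$ being an identity. For $i<n$ we have
\[
|X_{u_{i}}|\le\E\big(|X_{u_{i+1}}|\,\big|\,\F_{u_{i}}\big)
+\big|\E(X_{u_{i+1}}|\F_{u_{i}})-X_{u_{i}}\big|.
\]
Multiply by $w_{i}$ and take expectations. By H\"older's inequality and
\eqref{cond},
\begin{equation}\label{move}
\E\left(w_{i}|X_{u_{i}}|\right)\le\E\left(w_{i}|X_{u_{i+1}}|\right)+A^{1/p}e_{i},
\qquad\text{where } e_{i}=(u_{i+1}-u_{i})^{h}\|w_{i}\|_{p'}.
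\end{equation}
Since $\sum_{i<n}(u_{i+1}-u_{i})\le t_{0}-s_{0}$ and
$\sum_{i<n}w_{i}^{p'}\le W^{p'}$, the inequality of arithmetic and geometric
means gives
\begin{equation}\label{cheap}
\min_{i<n}e_{i}\le\Big(\prod_{i<n}e_{i}\Big)^{1/n}
\le\Big(\frac{t_{0}-s_{0}}{n}\Big)^{h}\Big(\frac{\E (W^{p'})}{n}\Big)^{1/p'}
=n^{-\gamma}|t_{0}-s_{0}|^{h}\|W\|_{p'}.
\end{equation}
For an index $i$ attaining the minimum, delete $u_{i}$ and add $w_{i}$ to
$w_{i+1}$. The new family satisfies the hypotheses with $n-1$ in place of $n$
and with the same $W$. By \eqref{move} and \eqref{cheap}, the deletion costs at
most the term $k=n$ of the asserted bound.
\end{proof}

\begin{thm}\label{main}
For every $1<q\le p$,
\begin{equation}\label{doob}
\|X^{\ast}\|_{q}\le\frac{q}{q-1}
\left[\zeta(\gamma)A^{1/p}|t_{0}-s_{0}|^{h}+\|X_{t_{0}}\|_{q}\right].
\end{equation}
\end{thm}

\begin{proof}
We may assume that $X_{t_{0}}\in L^{q}$. Then $X_{u}\in L^{q}$ for all
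$u\le t_{0}$, by \eqref{cond}. By right continuity and monotone convergence, it
is enough to bound the maximum $M$ of $|X|$ over finitely many times
$s_{0}\le u_{0}<\dots<u_{n}=t_{0}$. Put
\[
M_{-1}=0,\qquad M_{i}=\max_{j\le i}|X_{u_{j}}|,\qquad
w_{i}=M_{i}^{q-1}-M_{i-1}^{q-1}.
\]
Wherever $w_{i}>0$ we have $|X_{u_{i}}|=M_{i}$, so
\begin{equation}\label{path}
\sum_{i=0}^{n}w_{i}|X_{u_{i}}|
=\sum_{i=0}^{n}M_{i}\int_{M_{i-1}}^{M_{i}}(q-1)x^{q-2}\,dx
\ge\int_{0}^{M}(q-1)x^{q-1}\,dx=\frac{q-1}{q}M^{q}.
\end{equation}
Here $W=M^{q-1}$ and $\|W\|_{p'}\le\|W\|_{q'}=\|M\|_{q}^{q-1}<\infty$.
Lemma \ref{delete} and H\"older's inequality now give
\[
\frac{q-1}{q}\|M\|_{q}^{q}
\le\|M\|_{q}^{q-1}\left(\|X_{t_{0}}\|_{q}+c\,|t_{0}-s_{0}|^{h}\right),
\]
and the theorem follows.
\end{proof}

\begin{rem*}[Earlier work]
Apart from its constant, Theorem \ref{main} is Proposition 1.1 of Liu
\cite{Liu} and Theorem 1.2 of Liu and G.~Xi \cite{LX}. Their proof first bounds
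$\sup_{s<t}|\E(X_{t}|\F_{s})-X_{s}|$, using a dyadic decomposition, a weighted
Jensen inequality and Doob's inequality for each dyadic interval. It then
derives a weak type estimate by a stopping argument and integrates it.
F.~K\"uhn and R.~L.~Schilling \cite[Theorem 3.4]{KS} simplified the argument by
means of the Kolmogorov--Chentsov--Totoki theorem, with the power
$ph-1-\epsilon$ of the length of the interval in place of $ph$.

The shortest earlier route known to us is the discrete time inequality of
F.~Merlev\`ede and M.~Peligrad \cite[Proposition 2 and (13)]{MP}, which
predates \cite{Liu}. Applied on dyadic grids, it gives \eqref{doob} with a
different constant. Its proof splits off a martingale, chains the remainder
along the binary expansion of the time index, and applies Doob's inequality at
every scale.

In the proof above, neither the process nor the time index is decomposed, no
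supremum of conditional expectations occurs, and no maximal inequality is taken
as known. Doob's inequality comes out as the case $A=0$, and Kolmogorov's
moment bound for the supremum as the case of a constant filtration. Both
ingredients are borrowed. Deleting the cheapest point of a partition, with the
resulting zeta constant, is the device of Young \cite{Young}. Inequality
\eqref{path} is the one behind the pathwise proof of Doob's inequality; see
B.~Acciaio et al.\ \cite{ABPST}. What we add is the observation that Young's
device can be applied in expectation to adapted weights, because a weight moved
forward in time stays adapted.
\end{rem*}

\begin{rem*}[The constant]
In \cite{Liu} the place of $\zeta(\gamma)^{p}$ is taken by
\[
C_{p,h,\theta}=[2\zeta(\theta)]^{p-1}(p')^{p}
\Big(\frac{4}{\varepsilon}\Big)^{\beta+1}\Gamma(\beta+1),
\qquad\varepsilon=ph-1,\quad\beta=\theta(p-1),\quad\theta>1.
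\]
Ours is smaller for every $\theta$. Indeed, $\beta>p-1\ge\varepsilon$ and
$\Gamma(\beta+1)\ge\int_{\beta}^{\infty}x^{\beta}e^{-x}dx\ge(\beta/e)^{\beta}$.
Using $4/e>\sqrt{2}$ and then $2^{y}>y$, we get
\[
C_{p,h,\theta}
\ge2^{p-1}(p')^{p}\,\frac{4}{\varepsilon}
\Big(\frac{\sqrt{2}\,(p-1)}{\varepsilon}\Big)^{p-1}
=\Big(\frac{2p}{\varepsilon}\Big)^{p}\,\frac{2^{(p-1)/2}}{(p-1)/2}
>\Big(\frac{2p}{\varepsilon}\Big)^{p},
\]
whereas $\zeta(\gamma)\le1+(\gamma-1)^{-1}=1+p/\varepsilon\le2p/\varepsilon$.
\end{rem*}

\section{The tail of the supremum}

The tail estimate comes from a second choice of weights in Lemma \ref{delete}.
We shall use the following consequence of $yv^{1/p'}\le y^{p}/p+v/p'$: for real
numbers $v,x,y\ge0$,
\begin{equation}\label{absorb}
v\le x+yv^{1/p'}\quad\Longrightarrow\quad v\le px+y^{p}.
\end{equation}

\begin{lem}\label{weak}
For every $\lambda>0$,
\[
\Prob(X^{\ast}\ge2\lambda)\le\frac{p}{\lambda}\,\E\left(|X_{t_{0}}|-\lambda\right)^{+}
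+\Big(\frac{c\,|t_{0}-s_{0}|^{h}}{\lambda}\Big)^{p}.
\]
\end{lem}

\begin{proof}
Fix $0<\mu<\lambda$ and times $s_{0}\le u_{0}<\dots<u_{n}=t_{0}$. Let $w_{i}$
be the indicator of the event that $i$ is the first index with
$|X_{u_{i}}|>\lambda+\mu$. Then $W=1_{B}$, where
$B=\{\max_{i}|X_{u_{i}}|>\lambda+\mu\}$, and Lemma \ref{delete} gives
\[
(\lambda+\mu)\Prob(B)\le\lambda\Prob(B)+\E\left(|X_{t_{0}}|-\lambda\right)^{+}
+c\,|t_{0}-s_{0}|^{h}\,\Prob(B)^{1/p'}.
\]
By \eqref{absorb},
\[
\Prob(B)\le\frac{p}{\mu}\,\E\left(|X_{t_{0}}|-\lambda\right)^{+}
+\Big(\frac{c\,|t_{0}-s_{0}|^{h}}{\mu}\Big)^{p}.
\]
Letting the finite set of times increase to a dense one, we obtain the same
bound for $\Prob(X^{\ast}>\lambda+\mu)$, and hence for
$\Prob(X^{\ast}\ge2\lambda)$. Now let $\mu\uparrow\lambda$.
\end{proof}

\begin{thm}\label{tail}
Let $A>0$, and suppose that for some $C,D,\alpha>0$,
\[
\Prob(|X_{t}|\ge x)\le\phi(x):=C\exp(-Dx^{\alpha}),\qquad x>0,\ t\in[0,T].
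\]
If $\lambda>0$ satisfies $\alpha D\lambda^{\alpha}\ge p+1$, then
\begin{equation}\label{tail1}
\Prob\Big(\sup_{t\in[0,T]}|X_{t}|\ge2\lambda\Big)
\le2\phi(\lambda)+2T\Big(\frac{c}{\lambda}\Big)^{1/h}\phi(\lambda)^{1-\frac{1}{ph}}.
\end{equation}
If in addition $\lambda^{p}\phi(\lambda)\le c^{p}T^{ph}$, then
\begin{equation}\label{tail2}
\Prob\Big(\sup_{t\in[0,T]}|X_{t}|\ge2\lambda\Big)
\le K\lambda^{-1/h}\exp\Big[-\Big(1-\frac{1}{ph}\Big)D\lambda^{\alpha}\Big],
\end{equation}
where $K=4T\,[\zeta(\gamma)^{p}A]^{\frac{1}{ph}}\,C^{1-\frac{1}{ph}}$. Both
conditions hold for all large $\lambda$.
\end{thm}

\begin{proof}
For $x\ge\lambda$ we have $(x/\lambda)^{\alpha}\ge1+\alpha\log(x/\lambda)$, so
$\phi(x)\le\phi(\lambda)(x/\lambda)^{-p-1}$. Hence, for every $t$,
\[
\E\left(|X_{t}|-\lambda\right)^{+}\le\int_{\lambda}^{\infty}\phi(x)\,dx
\le\frac{\lambda\phi(\lambda)}{p}.
\]
Define $\ell>0$ by $(c\,\ell^{h}/\lambda)^{p}=\phi(\lambda)$. By Lemma
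\ref{weak}, the supremum of $|X|$ over an interval of length at most $\ell$ is
at least $2\lambda$ with probability at most $2\phi(\lambda)$. Covering $[0,T]$
by $\lceil T/\ell\rceil\le1+T/\ell$ such intervals gives \eqref{tail1}. The
additional condition means that $\ell\le T$. In that case the first term of
\eqref{tail1} is at most the second, which gives \eqref{tail2}.
\end{proof}

\begin{rem*}
The covering step is Liu's. Estimate \eqref{tail2} is that of
\cite[Theorem 2.1]{Liu}, where it is stated for $\lambda\ge\delta_{0}$, with
$\delta_{0}$ unspecified and with the larger constant
$4T[C_{p,h,\theta}A]^{\frac{1}{ph}}[1+C(p')^{p}]^{1-\frac{1}{ph}}$. The
threshold cannot be chosen freely. A process which is constant in time and has
a standard normal law satisfies \eqref{cond} for every $A>0$, while both
constants tend to $0$ with $A$. The later version \cite[Theorem 2.4]{LX} is
stated for large $\lambda$, with $D/4$ in place of $D$.
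\end{rem*}

\section{A bound for the mean up-crossing number}

In this section $d=1$. The deletion argument also applies to weights of
alternating sign.

\begin{lem}\label{signed}
Let $0\le u_{0}<\dots<u_{n}=T$. Let $w_{i}$ be $\F_{u_{i}}$-measurable, with
$w_{0}+\dots+w_{j}\in\{0,1\}$ for every $j$, and put $V=\sum_{i}\E|w_{i}|$. Then
\[
\sum_{i=0}^{n}\E\left[w_{i}(X_{T}-X_{u_{i}})\right]\le c\,T^{h}V^{1/p'}.
\]
\end{lem}

\begin{proof}
Since $|w_{i}|\in\{0,1\}$, we have $\sum_{i}\E(|w_{i}|^{p'})=V$. If $n\ge1$,
then as in \eqref{cheap} some $i<n$ satisfies
$e_{i}\le n^{-\gamma}T^{h}V^{1/p'}$. Delete $u_{i}$ and add $w_{i}$ to
$w_{i+1}$. This preserves the hypotheses, does not increase $V$, and lowers the
left side by
\[
\E\left[w_{i}\left(\E(X_{u_{i+1}}|\F_{u_{i}})-X_{u_{i}}\right)\right]
\le A^{1/p}e_{i}.
\]
After $n$ deletions the left side is $0$, and the total cost is at most
$c\,T^{h}V^{1/p'}$.
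\end{proof}

\begin{defn}
Let $a<b$. For a finite set $F\subset[0,T]$, let $U_{a}^{b}(F)$ be the largest
$k\ge0$ for which there are $s_{1}<r_{1}<\dots<s_{k}<r_{k}$ in $F$ with
$X_{s_{j}}<a$ and $X_{r_{j}}>b$ for all $j$. Let $U_{a}^{b}$ be the supremum of
$U_{a}^{b}(F)$ over the finite subsets $F$ of a countable dense subset of
$[0,T]$ containing $T$.
\end{defn}

\begin{thm}\label{up}
For all $a<b$,
\[
\E\left(U_{a}^{b}\right)\le\frac{p-1}{2}+\frac{p\,\E(a-X_{T})^{+}}{b-a}
+2^{p-1}\Big(\frac{c\,T^{h}}{b-a}\Big)^{p}.
\]
In particular, $U_{a}^{b}$ is almost surely finite.
\end{thm}

\begin{proof}
By monotone convergence it is enough to treat $U=U_{a}^{b}(F)$ for
$F=\{u_{0}<\dots<u_{n}=T\}$. We use the strategy from Doob's up-crossing
inequality. Let $w_{i}=1$ at the first index with $X_{u_{i}}<a$, let $w_{i}=-1$
at the next index with $X_{u_{i}}>b$, and continue alternately. All other
weights are $0$. Then
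\[
\sum_{i}|w_{i}|\le1+2U,\qquad
\sum_{i}w_{i}(X_{T}-X_{u_{i}})\ge(b-a)U-(a-X_{T})^{+}.
\]
By Lemma \ref{signed}, the finite number $v=1+2\E(U)$ satisfies
\[
v\le1+\frac{2\,\E(a-X_{T})^{+}}{b-a}+\frac{2c\,T^{h}}{b-a}\,v^{1/p'},
\]
and \eqref{absorb} gives the result.
\end{proof}

\begin{rem*}
Under the stronger assumption $\E(|X_{t}-X_{s}|^{p})\le A|t-s|^{ph}$, Liu
\cite[Theorem 3.1]{Liu} states that
$\E[(U_{a}^{b})^{\delta}]<K_{\delta}T^{h}/(b-a)$ for $0<\delta<1-\frac{1}{ph}$.
Theorem \ref{up} shows that all these moments are finite, but it does not give
that particular bound. The bound in fact fails when $\delta>h$. The function
$X_{t}=\eta\sin(\eta^{-1/h}t)$ satisfies $|X_{t}-X_{s}|\le2|t-s|^{h}$ for every
$\eta>0$, and its number of up-crossings of $[-\eta/2,\eta/2]$ is asymptotic to
$T\eta^{-1/h}/(2\pi)$ as $\eta\to0$.
\end{rem*}

\begin{thebibliography}{9}

\bibitem{ABPST}
B.~Acciaio, M.~Beiglb\"ock, F.~Penkner, W.~Schachermayer and J.~Temme,
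A trajectorial interpretation of Doob's martingale inequalities,
\emph{Ann. Appl. Probab.} 23 (2013), 1494--1505.

\bibitem{KS}
F.~K\"uhn and R.~L.~Schilling,
Maximal inequalities and some applications,
\emph{Probab. Surv.} 20 (2023); arXiv:2204.04690.

\bibitem{Liu}
X.~Liu,
On the maximum of a type of random processes,
arXiv:1606.05816 (2016).

\bibitem{LX}
X.~Liu and G.~Xi,
On a maximal inequality and its application to SDEs with singular drift,
arXiv:1905.13286 (2019).

\bibitem{MP}
F.~Merlev\`ede and M.~Peligrad,
Rosenthal-type inequalities for the maximum of partial sums of stationary
processes and examples,
\emph{Ann. Probab.} 41 (2013), 914--960.

\bibitem{Young}
L.~C.~Young,
An inequality of the H\"older type, connected with Stieltjes integration,
\emph{Acta Math.} 67 (1936), 251--282.

\end{thebibliography}

\end{document}
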